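\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rline}{{\mathbb R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Lscr}{{\mathcal L}}
\newcommand{\Wscr}{{\mathcal W}}

\title{\LARGE \bf A short proof of a motion planning theorem for a moving cantilever Euler-Bernoulli beam with a tip-mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a non-uniform Euler-Bernoulli beam which carries a tip-mass and is steered by translating its cantilever joint. A theorem of Chatterjee, Batra and Natarajan states that the beam can be moved, in any prescribed time, between any two states generated by Gevrey functions of order less than two. We give a short proof of this theorem for a positive continuous mass density and a positive $C^2$ flexural rigidity, which includes the original setting. The proof consists of an energy identity, one estimate for a double series and an explicit interpolation formula. It needs no semigroup theory and no results on the Gevrey regularity of infinite-order differential expressions. It also repairs a sign error in the original construction, which arrives at the prescribed final state with the velocity reversed.
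\end{abstract}

\section{Introduction} \label{intro}

The displacement $w(x,t)$ of a beam of length $L$, with a tip-mass at $x=0$ and a movable cantilever joint at $x=L$, obeys the equations
\begin{align}
 & \rho(x) w_{tt}(x,t)+(EI w_{xx})_{xx}(x,t) = 0, \label{eq:beam1}\\
 & m w_{tt}(0,t)+(EI w_{xx})_x(0,t)=0, \label{eq:beam2}\\
 & J w_{xtt}(0,t) - EI(0)w_{xx}(0,t) = 0, \label{eq:beam3} \\
 & w(L,t) = f(t), \qquad w_x(L,t)=0. \label{eq:beam4}
\end{align}
The tip-mass has mass $m>0$ and moment of inertia $J>0$, and the joint position $f$ is the input. Throughout, the mass density $\rho\in C[0,L]$ and the flexural rigidity $EI\in C^2[0,L]$ are strictly positive.

Chatterjee, Batra and Natarajan \cite{CBN:2024} studied this model with $\rho,EI\in C^4[0,L]$. They introduced a set $M$ of states, parametrized by Gevrey functions of order less than two, which contains all the steady-states. Their main result \cite[Theorem 4.3]{CBN:2024} is that for every $T>0$, any state in $M$ can be transferred to any other in time $T$. In the extended version \cite{CBN:2026} they use it to obtain approximate controllability.

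The proofs in \cite{CBN:2024} and \cite{CBN:2026} follow the same plan, which adapts the generating functions approach of \cite{MRR:2016a}. The solution is written as a series in two flat outputs, which are tied together by an infinite-order differential equation. This equation is solved by showing that two infinite-order operators preserve a Gevrey class, and then that they commute. Each of these three steps has its own convergence argument. In \cite{CBN:2024}, uniqueness is obtained by lifting the boundary input and invoking a semigroup generation theorem. Finally, the two end states are joined using a step function and a reflection in time. The reflection reverses the final velocity, so that this construction proves the theorem only for final states with zero velocity, see Remark \ref{rm:sign}.

In this paper we prove the whole theorem more directly. We keep the parametrization of \cite{CBN:2024}, since it defines $M$, but regard it from the outset as one double series in one free function. This series is dominated by the square of a convergent numerical series, and that single bound replaces all three convergence arguments. The equations \eqref{eq:beam1}-\eqref{eq:beam3} then follow by shifting an index, and the clamping condition by exchanging two indices. The series supplies the solution, so only uniqueness remains, and this follows from conservation of energy. The end states are joined by adding two functions with disjoint supports and prescribed derivatives.

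The existence of such functions is a Gevrey version of Borel's theorem. It is classical in a sharper form, see \cite{Pe:1988} and the survey \cite{Ra:2021}, and Martin, Rosier and Rouchon \cite{MRR:2016b} combined it with flatness to find reachable states of the heat equation. Here we can afford a small loss in the Gevrey order, which permits a proof of a few lines. That proof is a variant, with a smooth cutoff, of the truncated Laplace transform proof of the Borel-Ritt theorem \cite{Ba:2000}, \cite{LMS:2012}; compare also \cite[Theorem 3.9]{MRR:2016b}. Apart from elementary analysis, the only result that we quote is the existence of Gevrey cutoff functions, a form of which is quoted in \cite{CBN:2024} as well.

Section \ref{sec2} treats uniqueness, Section \ref{sec3} treats the double series, and Section \ref{sec4} gives the interpolation formula and the theorem.

\section{Uniqueness} \label{sec2}

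We use the state space and the notion of solution of \cite{CBN:2024}. Let $Z$ be the space of all $[u\ \ v\ \ \alpha\ \ \beta]$ in $H^2(0,L)\times L^2(0,L)\times\rline\times\rline$ with $u_x(L)=0$. The state of a displacement $w$ at time $t$ is
\begin{equation}\label{eq:state}
 z_w(t)=[w(\cdot,t)\ \ w_t(\cdot,t)\ \ w_t(0,t)\ \ w_{xt}(0,t)].
\end{equation}

\begin{definition}\label{def:classical}
Let $T>0$, $z_0\in Z$ and $f\in C([0,T];\rline)$. A \emph{classical solution} of \eqref{eq:beam1}-\eqref{eq:beam4} on $[0,T]$ for the initial state $z_0$ and input $f$ is a function $z_w\in C([0,T];Z)$ with $z_w(0)=z_0$, where
$$ w\in C([0,T];H^4)\cap C^1([0,T];H^2)\cap C^2([0,T];L^2), $$
the traces $w(0,\cdot)$ and $w_x(0,\cdot)$ are in $C^2([0,T];\rline)$, and \eqref{eq:beam1}-\eqref{eq:beam4} hold for $0<t<T$. \hfill$\square$
\end{definition}

The following energy argument is standard.

\begin{proposition}\label{pr:unique}
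For each initial state and input there is at most one classical solution.
\end{proposition}

\begin{proof}
By linearity we may take $z_0=0$ and $f=0$. The energy
\begin{align*}
 {\mathcal E}(t)={}&\frac12\int_0^L \big(\rho w_t^2+EIw_{xx}^2\big)\dd x\\
 &+\frac m2 w_t(0,t)^2+\frac J2 w_{xt}(0,t)^2
\end{align*}
is in $C^1[0,T]$ and ${\mathcal E}(0)=0$. Differentiate it, substitute \eqref{eq:beam1} and integrate by parts twice. The terms at $x=L$ vanish because $w_t(L,t)=w_{xt}(L,t)=0$, and we are left with
\begin{align*}
 \dot{\mathcal E}={}&\big[w_t\,\big(mw_{tt}+(EIw_{xx})_x\big)\big]_{x=0}\\
 &+\big[w_{xt}\,\big(Jw_{xtt}-EIw_{xx}\big)\big]_{x=0}
\end{align*}
on $(0,T)$. This is zero by \eqref{eq:beam2} and \eqref{eq:beam3}. Hence ${\mathcal E}=0$, so $w_t=0$ and $w(\cdot,t)=w(\cdot,0)=0$.
\end{proof}

\section{Generating functions} \label{sec3}

For an interval $\Omega\subset\rline$ and $s\geq1$, we write $y\in G_s(\Omega)$ if $y$ is smooth and real-valued on $\Omega$ and there is a $D>0$ with
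\begin{equation}\label{eq:gevrey}
 \|y^{(n)}\|_\infty\leq D^{n+1}(n!)^s \qquad \forall\, n\geq0.
\end{equation}
These Gevrey classes are vector spaces and they increase with $s$. We abbreviate $G_s([0,T])$ to $G_s[0,T]$.

Consider the following linear recursion for functions $u_j\in C^4[0,L]$, $j\geq0$, in which $u_{-1}=0$:
\begin{align}
 &\rho\, u_{j-1}+(EIu_j'')''=0, \label{eq:rec1}\\
 &m\,u_{j-1}(0)+(EIu_j'')'(0)=0, \label{eq:rec2}\\
 &J\,u_{j-1}'(0)-EI(0)u_j''(0)=0. \label{eq:rec3}
\end{align}
Four integrations determine $u_j$ from $u_{j-1}$, $u_j(0)$ and $u_j'(0)$. The generating functions of \cite{CBN:2024} are the two solutions $(g_j)$ and $(h_j)$ with $g_0(x)=1$, $h_0(x)=x$ and
$$ g_j(0)=g_j'(0)=h_j(0)=h_j'(0)=0 \qquad \forall\, j\geq1. $$
They define the operators
\begin{align*}
 \Lscr_1y&=\sum_{k\geq0}g_k'(L)y^{(2k)}, & \Wscr_1y&=\sum_{j\geq0}g_j(x)y^{(2j)},\\
 \Lscr_2y&=\sum_{k\geq0}h_k'(L)y^{(2k)}, & \Wscr_2y&=\sum_{j\geq0}h_j(x)y^{(2j)},
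\end{align*}
which act on those smooth functions $y(t)$ for which the series converge.

\begin{proposition}\label{pr:series}
Let $T>0$, $s\in(1,2)$ and $p\in G_s[0,T]$. Then $w=\Wscr_1\Lscr_2p-\Wscr_2\Lscr_1p$ is well-defined and
\begin{equation}\label{eq:series}
 w(x,t)=\sum_{j,k\geq0}\varphi_{j,k}(x)\,p^{(2j+2k)}(t),
\end{equation}
where $\varphi_{j,k}=h_k'(L)\,g_j-g_k'(L)\,h_j$. This series converges absolutely in $C^r([0,T];C^4[0,L])$ for every $r\geq0$, and $z_w$ is a classical solution of \eqref{eq:beam1}-\eqref{eq:beam4} for the initial state $z_w(0)$ and the smooth input $f=w(L,\cdot)$.
\end{proposition}

\begin{proof}
\emph{Convergence.} Put $N_j=\|g_j\|_{C^4}+\|h_j\|_{C^4}$. As in \cite{CBN:2024}, \cite{MRR:2016a}, we bound the generating functions by iterated integration. Let
$$ (Su)(x)=\int_0^xu(\xi)\dd\xi,\qquad Ku=-S^2\Big(\frac{S^2(\rho u)}{EI}\Big). $$
The operator $K$ is bounded from $C[0,L]$ to $C^4[0,L]$. Moreover $|Ku|\leq c\,S^4|u|$ with $c=\max\rho/\min EI$, so that $\|K^ju\|_\infty\leq\|u\|_\infty(cL^4)^j/(4j)!$. For $j\geq2$ all four initial values of $g_j$ and of $h_j$ are zero, and hence $g_j=Kg_{j-1}$ and $h_j=Kh_{j-1}$. Writing $g_{j+2}=K(K^jg_1)$ and $h_{j+2}=K(K^jh_1)$, we find a constant $C$ such that
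\begin{equation}\label{eq:decay}
 N_{j+2}\leq C\,(cL^4)^j/(4j)! \qquad \forall\, j\geq0.
\end{equation}
The multinomial theorem gives
$$ (2j+2k+r)!\leq 5^{2j+2k+r}(j!)^2(k!)^2\,r!. $$
Let $D$ be the constant in \eqref{eq:gevrey} for $p$. With $R=(5^sD)^2$ and $C_r=D^{r+1}(5^rr!)^s$ it follows that, for every $r\geq0$,
\begin{align}
 &\sum_{j,k\geq0}N_jN_k\,\|p^{(2j+2k+r)}\|_\infty\nonumber\\
 &\qquad\leq C_r\Big(\sum_{j\geq0}R^j(j!)^{2s}N_j\Big)^2<\infty. \label{eq:main}
\end{align}
The last series converges by \eqref{eq:decay} and the ratio test, since $2s<4$.

The terms with $j=0$ in \eqref{eq:main} show that $\Lscr_1p$ and $\Lscr_2p$ are smooth and can be differentiated termwise. Inserting their derivatives into $\Wscr_2$ and $\Wscr_1$ gives two double series dominated by \eqref{eq:main}, whose difference is \eqref{eq:series}. As $\|\varphi_{j,k}\|_{C^4}\leq N_jN_k$, the asserted convergence also follows from \eqref{eq:main}. In particular $w\in C^\infty([0,T];C^4[0,L])$.

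\emph{The equations.} Shifting $j$ by one, with $\varphi_{-1,k}=0$, gives
$$ w_{tt}=\sum_{j,k\geq0}\varphi_{j-1,k}\,p^{(2j+2k)}. $$
For fixed $k$ the sequence $u_j=\varphi_{j,k}$ is a linear combination of $(g_j)$ and $(h_j)$, so it satisfies \eqref{eq:rec1}-\eqref{eq:rec3}. Multiplying these three identities by $p^{(2j+2k)}$ and summing over $j$ and $k$ yields \eqref{eq:beam1}-\eqref{eq:beam3}. Finally,
$$ \varphi_{j,k}'(L)=h_k'(L)g_j'(L)-g_k'(L)h_j'(L) $$
is antisymmetric in $(j,k)$, while $p^{(2j+2k)}$ is symmetric. Hence $w_x(L,t)=0$, so \eqref{eq:beam4} holds and $z_w\in C([0,T];Z)$.
\end{proof}

\section{Motion planning} \label{sec4}

By \eqref{eq:series}, prescribing the derivatives of $p$ at an instant fixes the state at that instant. To prescribe them we use the existence of Gevrey cutoff functions: \emph{for every $\kappa>1$ and $\delta>0$ there is a $\chi\in G_\kappa(\rline)$ which equals $1$ near $0$ and has support in $(-\delta,\delta)$.} This is a textbook fact, see \cite[Section 1.4]{Ro:1993}. It also follows from \cite[Theorem 1.3.5]{Ho:1990}, applied to a small multiple of the sequence $(n+1)^{-\kappa}$, after a convolution with the indicator function of $[-\delta/2,\delta/2]$.

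The idea of the next proof is that averaging the dilations of a function multiplies its Taylor coefficients by the moments of the weight. We therefore divide by these moments first, which makes the Taylor series converge.

\begin{proposition}\label{pr:borel}
Let $T>0$ and $1<s<\sigma<2$. Suppose that the real numbers $a_n$ satisfy $|a_n|\leq D^{n+1}(n!)^s$ for some $D>0$ and all $n\geq0$. Then there is a $q\in G_\sigma(\rline)$, with support in $(-T,T)$, such that $q^{(n)}(0)=a_n$ for all $n\geq0$.
\end{proposition}

\begin{proof}
Let $\theta=s-1\in(0,1)$ and $\mu_n=\int_1^\infty\tau^{\theta n}e^{-\tau}\dd\tau$. Then
\begin{equation}\label{eq:moments}
 e^{-n-1}(n!)^\theta\leq\mu_n\leq (n!)^\theta/(1-\theta).
\end{equation}
For the lower bound integrate only over $\tau\geq n+1$, where $\tau^n\geq n!$. For the upper bound use $\tau^n\leq n!\,e^\tau$.

By the lower bound, the $n^{\rm th}$ coefficient of the power series
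$$ B(t)=\sum_{n\geq0}\frac{a_n}{\mu_n\,n!}\,t^n $$
has modulus at most $(eD)^{n+1}$. So $B$ is holomorphic near $0$, and by Cauchy's estimates $B\in G_1[-\delta,\delta]$ for some $\delta\in(0,T)$. Take a cutoff function $\chi$ for this $\delta$ and for $\kappa=\sigma-\theta>1$, and let $F=\chi B$, extended by zero. Then $F^{(n)}(0)=a_n/\mu_n$, and $F\in G_\kappa(\rline)$ by the Leibniz rule and the inequality $i!\,(n-i)!\leq n!$. Define
\begin{equation}\label{eq:q}
 q(t)=\int_1^\infty F(\tau^\theta t)\,e^{-\tau}\dd\tau.
\end{equation}
Since $\tau^\theta\geq1$, we have $q(t)=0$ for $|t|\geq\delta$. By dominated convergence $q$ is smooth and
$$ q^{(n)}(t)=\int_1^\infty F^{(n)}(\tau^\theta t)\,\tau^{\theta n}e^{-\tau}\dd\tau. $$
Thus $q^{(n)}(0)=\mu_nF^{(n)}(0)=a_n$ and $\|q^{(n)}\|_\infty\leq\mu_n\|F^{(n)}\|_\infty$. As $\theta+\kappa=\sigma$, the upper bound in \eqref{eq:moments} gives $q\in G_\sigma(\rline)$.
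\end{proof}

We can now prove \cite[Theorem 4.3]{CBN:2024}, under the assumptions on $\rho$, $EI$, $m$ and $J$ made in Section \ref{intro}.

\begin{theorem}\label{th:main}
Let $T>0$ and, in the notation \eqref{eq:state}, let
\begin{align*}
 M=\big\{z_v(0)\ \big|\ &v=\Wscr_1\Lscr_2p-\Wscr_2\Lscr_1p,\\
 &p\in G_s[0,T],\ s\in(1,2)\big\}.
\end{align*}
For all $z_0,z_T\in M$ there is an input $f\in C^\infty([0,T];\rline)$ such that \eqref{eq:beam1}-\eqref{eq:beam4} has exactly one classical solution $z$ on $[0,T]$ for the initial state $z_0$ and input $f$, and this solution satisfies $z(T)=z_T$.
\end{theorem}

\begin{proof}
Let $p_0$ and $p_T$ generate $z_0$ and $z_T$ as in the definition of $M$. Choose $1<s<\sigma<2$ with $p_0,p_T\in G_s[0,T]$. Proposition \ref{pr:borel}, applied to the sequences $(p_0^{(n)}(0))$ and $(p_T^{(n)}(0))$, gives functions $q_0$ and $q_T$. Put
\begin{equation}\label{eq:p}
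 p(t)=q_0(t)+q_T(t-T).
\end{equation}
Then $p\in G_\sigma[0,T]$. Since $q_0$ and $q_T$ are supported in $(-T,T)$, for all $n\geq0$ we have
\begin{equation}\label{eq:jets}
 p^{(n)}(0)=p_0^{(n)}(0),\qquad p^{(n)}(T)=p_T^{(n)}(0).
\end{equation}
Define $w$ by \eqref{eq:series} and let $f=w(L,\cdot)$. By Propositions \ref{pr:series} and \ref{pr:unique}, $f$ is smooth and $z_w$ is the only classical solution for the initial state $z_w(0)$ and input $f$. The series \eqref{eq:series} and its termwise time derivative express $z_w(t)$ through the numbers $p^{(n)}(t)$, with coefficients that do not depend on $t$ or $p$. The same expression gives $z_0$ from the numbers $p_0^{(n)}(0)$, and $z_T$ from the numbers $p_T^{(n)}(0)$. So \eqref{eq:jets} implies $z_w(0)=z_0$ and $z_w(T)=z_T$.
\end{proof}

\begin{remark}\label{rm:ss}
Since $\varphi_{0,0}=1$, an affine function $p(t)=a+bt$ generates the rigid motion $w(x,t)=a+bt$. Hence $M$ contains $[a\ \ b\ \ b\ \ 0]$ for all $a,b\in\rline$. The steady-states are the case $b=0$. \hfill$\square$
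\end{remark}

\begin{remark}\label{rm:sign}
In place of \eqref{eq:p}, both \cite[(41)]{CBN:2024} and \cite[(4.10)]{CBN:2026} use the function
$$ \tilde p(t)=p_0(t)\psi(t)+p_T(T-t)\psi(T-t). $$
Here $\psi$ is a Gevrey step function with $\psi(0)=1$ and $\psi(T)=0$, whose derivatives of positive order vanish at $0$ and $T$. The chain rule gives
$$ \tilde p^{(n)}(T)=(-1)^np_T^{(n)}(0). $$
Now $w$ involves only the even derivatives of $\tilde p$, and $w_t$ only the odd ones. So if $z_T=[u\ \ v\ \ \alpha\ \ \beta]$, the state actually reached is $[u\ \ {-v}\ \ {-\alpha}\ \ {-\beta}]$. For example, $p_T(t)=t$ prescribes $[0\ \ 1\ \ 1\ \ 0]$, whereas $\tilde p$ leads to $[0\ \ {-1}\ \ {-1}\ \ 0]$. One cannot simply replace $p_T(T-t)$ by $p_T(t-T)$, because $p_T$ is not defined at negative times. Proposition \ref{pr:borel} supplies the missing extension.

When $z_T$ has zero velocity, as it does for steady-states and in the examples of \cite{CBN:2024}, the function $\tilde p$ is correct. In that case it can be used instead of \eqref{eq:p}, and the proof needs only Propositions \ref{pr:unique} and \ref{pr:series}. \hfill$\square$
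\end{remark}

\end{document}
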